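\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Exact Distribution Steering in Markov Decision\\[2pt] Processes Is Undecidable}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent{\bf Abstract.}
We ask whether a randomized policy can bring the state distribution of a finite Markov Decision Process (MDP) exactly to a given target when the time horizon may be chosen freely. For each fixed horizon this is a linear program. We prove that with a free horizon it is undecidable, already for one fixed MDP with two actions and one fixed initial distribution. It is also undecidable whether, from a given initial distribution, finitely many expectation constraints can be met at all times. All data are rational. In contrast, for every positive tolerance we compute a horizon within which every attainable distribution can be approximated. As an application, point-to-point reachability is undecidable for linear systems whose controls range over a convex polytope.

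\section{Introduction}

For an MDP with finitely many states and actions, the classical optimization problems are solved by finite algorithms. Whether the expected reward is summed over a finite horizon, discounted or averaged, dynamic or linear programming yields an optimal policy, see \cite{Put}.

More recent work treats objectives which depend on an entire distribution, see \cite{Pir} and \cite{BV}. Our starting point is \cite{BGJ}. These authors optimize a general functional of the terminal distribution by means of a deterministic \emph{lifted} MDP whose states are distributions. In their main application a random walk is steered towards a target distribution. They note that on $K$ points every target is reached in $K-1$ steps, and they study numerically how many steps particular targets need. For a general MDP this leaves a basic question. Can one find out whether a target is attainable at all, and for how long the Bellman recursion has to be run? The counterpart for an infinite horizon is whether the distribution can be held within prescribed constraints forever.

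The same dynamics is studied in verification, where MDPs are viewed as distribution transformers. Without control, reaching a given distribution is an instance of the orbit problem, which is decidable (\cite{KL}). With control, reaching a point mass is PSPACE-complete (\cite{DMS}). Staying in a polytope is decidable if one asks for some, or for all, initial distributions in the polytope (\cite{AGV}). For a given initial distribution, hitting a hyperplane and staying in a half-space are as hard as the Skolem and Positivity problems, even for Markov chains (\cite{AAOW}). This has motivated methods based on certificates, see \cite{ACMZ}, but it does not establish undecidability. The undecidability results known to us rely on non-convexity. They concern general temporal specifications (\cite{KVAK}), controllers which cannot observe the state (\cite{MHC}), or linear systems with non-convex control sets (\cite{FOPSW}). Our two problems are convex for each horizon, and to our knowledge their decidability has been open.

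We obtain four \emph{results}. (i) Exact steering with a free horizon is undecidable, and the number of steps needed has no computable bound (Theorem \ref{thm:steer}). This holds for a fixed MDP whose transition graph has no cycles other than self-loops. (ii) It is undecidable whether finitely many expectation constraints can be met at all times from a given initial distribution (Theorem \ref{thm:hold}). (iii) For any positive tolerance there is a computable horizon which suffices for all attainable targets (Theorem \ref{thm:approx}). (iv) Reachability in linear systems with a convex polytope of controls is undecidable (Theorem \ref{thm:lti}), a case left open by \cite{FOPSW}.

The difficulty in (i) and (ii) is that the controller can split probability mass, which destroys the usual encodings of computations. We store a number through several moments of a point mass, in such a way that splitting eventually violates a linear constraint. That zero variance forces a point mass is a familiar device in moment relaxations, see \cite{Las}. Our task is to enforce it with a fixed list of linear equations while the stored numbers are unbounded.

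Section \ref{sec:model} introduces the model and the two problems. Sections \ref{sec:free} and \ref{sec:inf} prove (i) and (ii), and Section \ref{sec:app} contains (iii) and (iv).

\section{The model}\label{sec:model}

We write $\N_0=\{0,1,2,\ldots\}$, $P(Y)$ for the set of probability distributions on a finite set $Y$, and $\ip{\mu}{f}=\sum_s f(s)\mu(s)$. An MDP consists of
\begin{itemize}
\item[(i)] a finite state space $E$,
\item[(ii)] a finite action space $A$,
\item[(iii)] rational transition probabilities $q(x'|x,a)$.
\end{itemize}
A policy $\sigma$ is a sequence of randomized, history-dependent decision rules. Together with an initial distribution $\nu$ it determines the law $\PP_\nu^\sigma$ of the states and actions $(X_n,A_n)$. Let $F_n^\sigma\in P(E)$ be the distribution of $X_n$.

The lifted MDP has state space $P(E)$, actions $\pi:E\to P(A)$ and transitions
\[
T^\pi(F)(x')=\sum_{x,a}q(x'|x,a)\pi(a|x)F(x).
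\]
For continuous $H:P(E)\to\R$ put $J_0=H$ and $J_{N+1}(F)=\max_\pi J_N(T^\pi(F))$, so that the index counts the remaining steps. Then $J_N(\nu)=\max_\sigma H(F_N^\sigma)$, see \cite{BGJ}. This rests on the following standard fact, which goes back to \cite{DS}.

\begin{proposition}\label{prop:lp}
Let $\nu\in P(E)$ be rational.
\begin{itemize}
\item[a)] Let $(X_n,A_n)$ be adapted to a filtration $(\mathcal G_n)$, with $X_0\sim\nu$ and $\PP(X_{n+1}=\cdot\,|\mathcal G_n)=q(\cdot|X_n,A_n)$. Then some Markov policy $\sigma$ satisfies $X_n\sim F_n^\sigma$ for all $n$.
\item[b)] For each $N$, the vectors $(F_0^\sigma,\ldots,F_N^\sigma)$ form a computable rational polytope.
\end{itemize}
\end{proposition}

\begin{proof}
The numbers $y_n(x,a)=\PP(X_n=x,A_n=a)$ satisfy
\[
\sum_a y_0(x,a)=\nu(x),\qquad \sum_a y_{n+1}(x',a)=\sum_{x,a}q(x'|x,a)y_n(x,a).
\]
By induction on $n$, every non-negative solution of these equations is produced by the Markov policy which at time $n$ chooses $a$ in $x$ with probability proportional to $y_n(x,a)$.
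\end{proof}

We study two decision problems, both with rational data.
\begin{description}
\item[(P1) Steering] Given an MDP and $\nu,G\in P(E)$, are there $N$ and $\sigma$ with $F_N^\sigma=G$?
\item[(P2) Holding] Given an MDP, $\nu\in P(E)$ and $c:E\to\Q^L$, is there $\sigma$ with $\EE_\nu^\sigma[c(X_n)]=0$ for all $n\in\N_0$?
\end{description}

\begin{example}\label{ex}
Both problems ask for exact values of lifted MDPs.
\begin{itemize}
\item[a)] Let $E\subset\Q$ and $H(F)=-W_1(F,G)$, where $W_1$ is the Wasserstein distance. Then (P1) asks whether $J_N(\nu)=0$ for some $N$.
\item[b)] Let $\beta\in(0,1)$. The set of sequences $(F_n^\sigma)_{n\ge0}$ is compact in the product topology. Hence (P2) asks whether $\inf_\sigma\sum_n\beta^n\|\ip{F_n^\sigma}{c}\|_1=0$.
\end{itemize}
\end{example}

\begin{remark}
A set is \emph{recursively enumerable} (r.e.) if an algorithm can list its elements. The halting set is r.e.\ and undecidable. By Proposition \ref{prop:lp} b), the positive instances of (P1) are r.e. So are the negative instances of (P2), since by compactness they fail at a finite horizon. Our reductions therefore show that (P1) is equivalent to the halting problem and (P2) to its complement.
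\end{remark}

\section{Problems with a free horizon}\label{sec:free}

We use the theorem of Davis, Putnam, Robinson and Matiyasevich (\cite{Mat}): for every r.e.\ set $K\subset\N_0$ there is a polynomial $P$ with integer coefficients such that
\begin{equation}\label{eq:mrdp}
k\in K\iff P(k,y_1,\ldots,y_d)=0\ \text{ for some }y\in\Z^d.
\end{equation}
The only discrete choice in (P1) is the horizon. We shall extract a candidate $y$ from the horizon and evaluate $P$ at it, using linear equations only.

A \emph{moment system} is a finite list of equations
\begin{equation}\label{eq:system}
\sum_{i=1}^m\ip{\mu_i}{f_{l,i}}=p_{l,0}(n)+k\,p_{l,1}(n)+k^2p_{l,2}(n),\qquad l=1,\ldots,L,
\end{equation}
where $f_{l,i}$ and $p_{l,h}$ are fixed rational polynomials in one variable. For $n,k\in\N_0$, an \emph{$(n,k)$-solution} consists of non-negative measures $\mu_1,\ldots,\mu_m$ on $I_n=\{-n,\ldots,n\}$ which satisfy \eqref{eq:system}. The variable of integration is always called $s$.

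\begin{proposition}\label{prop:moment}
For every r.e.\ set $K\subset\N_0$ there is a moment system with the following properties.
\begin{itemize}
\item[a)] If an $(n,k)$-solution exists for some $n$, then $k\in K$.
\item[b)] If $k\in K$, then for infinitely many $n$ there is an $(n,k)$-solution in which every measure has total mass at most $n$.
\end{itemize}
\end{proposition}

\begin{proof}
A \emph{register} is an unknown measure $\varphi$ for which we impose $\ip{\varphi}{1}=1$. For $\xi\in\Z$ put $\err(\varphi;\xi)=\ip{\varphi}{(s-\xi)^2}$. Since $\varphi$ lives on the integers,
\begin{equation}\label{eq:atom}
\varphi(I_n\setminus\{\xi\})\le\err(\varphi;\xi).
\end{equation}
In particular, $\err(\varphi;\xi)<1$ implies $|\xi|\le n$. Constants in $O(\cdot)$ may depend on the system, but not on $n$, $k$ or the solution.

\emph{Step 1: Arithmetic.} A \emph{sum gate} has input registers $\varphi,\chi$, output registers $\psi_+,\psi_-$ and the equations
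\[
\ip{\psi_\pm}{s}=\ip{\varphi}{s}\pm\ip{\chi}{s},\qquad
\ip{\psi_+}{s^2}+\ip{\psi_-}{s^2}=2\ip{\varphi}{s^2}+2\ip{\chi}{s^2}.
\]
Expanding the squares gives, for all integers $\xi,\eta$,
\begin{equation}\label{eq:sum}
\err(\psi_+;\xi+\eta)+\err(\psi_-;\xi-\eta)=2\err(\varphi;\xi)+2\err(\chi;\eta).
\end{equation}
For $f\in\Z[s]$, an \emph{$f$-gate} has input register $\varphi$, output register $\psi$ and the equations $\ip{\psi}{s}=\ip{\varphi}{f}$ and $\ip{\psi}{s^2}=\ip{\varphi}{f^2}$. For $|\xi|\le n$ they give
\begin{equation}\label{eq:poly}
\err(\psi;f(\xi))=\ip{\varphi}{(f-f(\xi))^2}\le O(n^{2\deg f})\err(\varphi;\xi).
\end{equation}
Point masses at the intended values satisfy the equations of both kinds of gates, provided that these values lie in $I_n$.

Since $2\xi\eta=(\xi+\eta)^2-\xi^2-\eta^2$, a positive integer multiple of any integer polynomial can be computed by a circuit of such gates. Take registers $\alpha,\rho_0,\ldots,\rho_d$, meant to hold numbers $k,\xi_0,\ldots,\xi_d$. Attach a circuit which first computes
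\begin{equation}\label{eq:y}
y_i=\xi_{i-1}-\xi_i^3,\qquad i=1,\ldots,d,
\end{equation}
and then computes a positive multiple of $P(k,y)$ from $k$ and $y$ alone. For its output register $\psi$ impose $\ip{\psi}{s^2}=0$, so that $\psi=\delta_0$.

Let $e$ be twice the sum of the degrees of all $f$-gates. Suppose that the input registers have errors $O(n^{-b})$ around integers $k,\xi_0,\ldots,\xi_d$, where $b>e$. By \eqref{eq:atom}--\eqref{eq:poly} and induction over the gates, for large $n$ every register in the circuit has error $O(n^{e-b})<1$ around its intended value. As $\psi=\delta_0$, the intended output is $0$, that is, $P(k,y)=0$.

\emph{Step 2: Cube roots.} Impose
\[
\ip{\alpha}{s^j}=k^j,\qquad \ip{\rho_0}{s^j}=(n/3)^j,\qquad j=1,2.
\]
These registers have variance zero. Hence $\alpha=\delta_k$, the number $\xi_0=n/3$ is an integer, and $\rho_0=\delta_{\xi_0}$.

For $s\in\N_0$ let $B_s$ be the binomial distribution with $2s$ trials and success probability $1/2$. Its factorial moments show that its $j$-th moment is a rational polynomial $M_j(s)$ of degree $j$. For $i=1,\ldots,d$ take an additional unknown measure $\omega_i$ of unrestricted mass, and impose
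\begin{equation}\label{eq:root}
\ip{\rho_i}{s^{3j}}+\ip{\omega_i}{s^j}=\ip{\rho_{i-1}}{sM_j(s)},\qquad j=0,\ldots,2r_i.
\end{equation}
The positive integers $r_i$ are chosen in Step 3.

Write $r=r_i$. Let $\xi\in\{1,\ldots,n\}$, and let $\zeta$ be the integer nearest to $\xi^{1/3}$. We claim that
\begin{equation}\label{eq:claim}
\err(\rho_{i-1};\xi)\le n^{-2r-1}\quad\Longrightarrow\quad\err(\rho_i;\zeta)=O(\xi^{1-r/3}).
\end{equation}
Multiply \eqref{eq:root} by $\binom{2r}{j}(-\xi)^{2r-j}$ and sum over $j$. This yields
\[
\ip{\rho_i}{(s^3-\xi)^{2r}}+\ip{\omega_i}{(s-\xi)^{2r}}=\ip{\rho_{i-1}}{\Psi},\qquad
\Psi(s)=s\sum_{j=0}^{2r}\binom{2r}{j}(-\xi)^{2r-j}M_j(s).
\]
On $I_n$ we have $|\Psi|=O(n^{2r+1})$. Moreover, $\Psi(\xi)$ is $\xi$ times the $2r$-th central moment of $B_\xi$, so $\Psi(\xi)=O(\xi^{r+1})$ by Khintchine's inequality. By \eqref{eq:atom} and $\omega_i\ge0$,
\[
\ip{\rho_i}{(s^3-\xi)^{2r}}=O(\xi^{r+1}).
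\]
Put $v=\xi^{1/3}$. Every integer $s$ satisfies $|s-v|\ge|s-\zeta|/2$, and therefore
\[
|s^3-\xi|=|s-v|\,(s^2+sv+v^2)\ge\tfrac38\,\xi^{2/3}|s-\zeta|.
\]
Hence $\err(\rho_i;\zeta)\le\ip{\rho_i}{(s-\zeta)^{2r}}=O(\xi^{r+1-4r/3})$, which is \eqref{eq:claim}.

\emph{Step 3: Part a).} Let $\xi_i$ be the integer nearest to $\xi_{i-1}^{1/3}$. Then $\xi_i$ has exact order $n^{3^{-i}}$. Put $b_i=(r_i/3-1)3^{1-i}$, and choose $r_d,r_{d-1},\ldots,r_1$, in this order, so large that
\[
b_i>e\quad(1\le i\le d),\qquad b_i>2r_{i+1}+1\quad(1\le i<d).
\]
Starting from $\err(\rho_0;\xi_0)=0$, repeated use of \eqref{eq:claim} gives $\err(\rho_i;\xi_i)=O(n^{-b_i})$ for large $n$. By Step 1 there is $n_0\ge1$, independent of $k$, such that the existence of an $(n,k)$-solution with $n\ge n_0$ implies $P(k,y)=0$ for the vector \eqref{eq:y}. By \eqref{eq:mrdp} it then implies $k\in K$. We complete the system by one more measure $\omega_0$ and the equation $\ip{\omega_0}{1}=n-n_0$. This excludes $n<n_0$ and proves a).

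\emph{Step 4: Part b).} Let $P(k,y)=0$. Choose a large integer $\xi_d$, and define $\xi_{i-1}=\xi_i^3+y_i$ and $n=3\xi_0$. Let every register be the point mass at its intended value. These values are $\xi_i$, $\xi_{i-1}-y_i$, $2\xi_{i-1}-y_i$, or numbers which depend only on $k$ and $y$. All of them lie in $I_n$ when $\xi_d$ is large. Put
\[
\omega_0=(n-n_0)\delta_0,\qquad \omega_i=\xi_{i-1}B_{\xi_{i-1}}-\delta_{\xi_{i-1}-y_i},\quad i=1,\ldots,d.
\]
For fixed $y_i$, Stirling's formula gives $\xi B_\xi(\xi-y_i)\sim\sqrt{\xi/\pi}$ as $\xi\to\infty$. So the $\omega_i$ are non-negative when $\xi_d$ is large. They live on $I_n$, have mass at most $n$ and satisfy \eqref{eq:root}.
\end{proof}

We now realize a moment system by an MDP. The unknown measures record when mass is released from certain states, and an uncontrolled chain computes their moments.

\begin{theorem}\label{thm:steer}
\leavevmode
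\begin{itemize}
\item[a)] Let $K\subset\N_0$ be r.e. There are an MDP with two actions, a rational initial distribution $\nu$ and a computable sequence of rational distributions $G_k$ such that
\[
k\in K\iff F_N^\sigma=G_k\ \text{ for some $N$ and $\sigma$}.
\]
The transition graph of this MDP has no cycles other than self-loops.
\item[b)] For one fixed MDP and initial distribution of this kind, (P1) is undecidable with $G$ as the only input. No computable function of $G$ bounds the least horizon at which an attainable rational $G$ is attained.
\end{itemize}
\end{theorem}

\begin{proof}
Take the system of Proposition \ref{prop:moment}. A measure on $I_n$ is the sum of a measure on $\{0,\ldots,n\}$ and the reflection of another one. After doubling the unknowns we may thus assume that $\mu_1,\ldots,\mu_m$ live on $\{0,\ldots,n\}$. Let $D$ bound all degrees in \eqref{eq:system}.

\emph{The MDP.} For $1\le i\le m$, $0\le h\le2$, $0\le j\le D$ and $1\le l\le L$ we have the following states:
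\begin{itemize}
\item[(i)] sources $\mathsf s_i$, entrances $\mathsf e_i$ and ladder states $(i,j)$,
\item[(ii)] selectors $\mathsf u_h$, witnesses $\mathsf w_h$ and ladder states $[h,j]$,
\item[(iii)] a resting state $\mathsf o$, outputs $l^+,l^-$ and a cemetery $\dagger$.
\end{itemize}
Define $c_l:E\to\Q$ on the ladder states by the polynomial identities
\begin{equation}\label{eq:cl}
f_{l,i}(s)=\sum_{j=0}^Dc_l(i,j)\binom sj,\qquad p_{l,h}(n)=-\sum_{j=0}^Dc_l[h,j]\binom{n+1}j,
\end{equation}
and by $c_l=0$ elsewhere. Fix a rational $\kappa>0$ with $\kappa|c_l|\le1$ for all $l$. To \emph{report} from $x$ means to move to $l^\pm$ with probability $(1\pm\kappa c_l(x))/(2L)$. The distribution of the next state is given in the table, where level $D+1$ of a ladder stands for $\mathsf o$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\text{state}&\text{action }0&\text{action }1\\\hline
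\mathsf s_i&\frac12\mathsf s_i+\frac12\mathsf o&\mathsf e_i\\
\mathsf e_i&(i,0)&\text{report}\\
(i,j)&\frac12(i,j)+\frac12(i,j+1)&\text{report}\\
\mathsf u_h&\mathsf o&\frac14[h,0]+\frac34\mathsf w_h\\
{[h,j]}&\frac14[h,j]+\frac14[h,j+1]+\frac12\mathsf o&\text{report}\\
\mathsf o&\mathsf o&\text{report}
\end{array}
\]
Under both actions the outputs lead to $\dagger$, while $\dagger$ and the witnesses are absorbing. The only cycles are self-loops.

Let $\nu$ be uniform on the $m+3$ sources and selectors. Put $\gamma=(m+3)^{-1}(1+k)^{-2}$. The target $G_k$ gives mass $\frac34\gamma k^h$ to $\mathsf w_h$, with $0^0=1$, and spreads the remaining mass uniformly over the outputs.

\emph{From a policy to a solution.} Suppose that $F_N^\sigma=G_k$. Mass from a source needs two steps to reach an output, so $n:=N-3\ge-1$. Since $G_k(\dagger)=0$, no report occurs before time $N-1$. At that time all mass outside the witnesses must report. The equality of the masses at $l^+$ and $l^-$ gives
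\begin{equation}\label{eq:test}
\ip{F_{N-1}^\sigma}{c_l}=0,\qquad l=1,\ldots,L.
\end{equation}
The masses at the witnesses show that $\PP_\nu^\sigma(X_0=\mathsf u_h,A_0=1)=\gamma k^h$.

Let $e_i(t)=\PP_\nu^\sigma(X_t=\mathsf s_i,A_t=1)$. Mass released at time $t\le n$ reaches $(i,0)$ at time $t+2$ and makes $n-t$ further steps until time $N-1$. Define
\begin{equation}\label{eq:release}
\mu_i(s)=\gamma^{-1}4^{n+2}\,2^{-s}e_i(n-s),\qquad s=0,\ldots,n.
\end{equation}
Counting paths along the ladders gives
\begin{equation}\label{eq:ladder}
F_{N-1}^\sigma(i,j)=\frac{\gamma}{4^{n+2}}\sum_{s=0}^n\mu_i(s)\binom sj,\qquad
F_{N-1}^\sigma[h,j]=\frac{\gamma}{4^{n+2}}\,k^h\binom{n+1}j.
\end{equation}
By \eqref{eq:cl} and \eqref{eq:ladder}, the equations \eqref{eq:test} are exactly \eqref{eq:system}. The case $n=-1$ cannot occur, because then all $\mu_i$ vanish although registers have mass one. So we have an $(n,k)$-solution, and $k\in K$.

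\emph{From a solution to a policy.} Let $k\in K$. Take a solution as in Proposition \ref{prop:moment} b), put $N=n+3$ and define $e_i(0),\ldots,e_i(n)$ by \eqref{eq:release}. Then
\[
\sum_{t=0}^n2^te_i(t)=\gamma\,2^{-n-4}\ip{\mu_i}{1}\le\gamma\le\nu(\mathsf s_i).
\]
After the releases before time $t$, the mass in $\mathsf s_i$ is $2^{-t}\big(\nu(\mathsf s_i)-\sum_{t'<t}2^{t'}e_i(t')\big)\ge e_i(t)$. Hence a randomized policy can carry out these releases. At time $0$ it also lets mass $\gamma k^h\le\nu(\mathsf u_h)$ choose action $1$ in $\mathsf u_h$. At time $N-2$ it empties the sources into the entrances, and at time $N-1$ it uses action $1$ everywhere. Otherwise it uses action $0$. Then \eqref{eq:ladder} and \eqref{eq:test} hold, and $F_N^\sigma=G_k$. This proves a).

For b) let $K$ be the halting set. A computable bound on the horizon would decide $K$, by Proposition \ref{prop:lp} b).
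\end{proof}

\begin{remark}
The number of actions is minimal, by the result of \cite{KL}. Under a deterministic decision rule our transition matrix is triangular, with eigenvalues in $\{0,\frac14,\frac12,1\}$. Thus complex eigenvalues, which make the Skolem problem difficult, play no role here.
\end{remark}

\section{Infinite Horizon Problems}\label{sec:inf}

In (P2) there is no horizon from which a candidate solution could be read. On the other hand, constraints are now available at every time, and we use them to simulate a computation step by step.

We need the following form of Conway's simulation of register machines (\cite{Con}). For every r.e.\ set $K\subset\N_0$ there are an integer $p\ge2$, a non-empty set $S\subset\{1,\ldots,p\}$, positive integers $u_i,v_i$ for $i\in S$, and a computable sequence of positive integers $m_k$ such that the partial map
\begin{equation}\label{eq:conway}
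g(p\ell+i)=u_i\ell+v_i,\qquad \ell\in\N_0,\ i\in S,
\end{equation}
can be iterated forever from $m_k$ if and only if $k\notin K$. Indeed, Conway represents a machine by a finite list of positive fractions. In each step the current integer is multiplied by the first fraction which gives an integer, and the machine halts if there is none. If $p$ is the product of the denominators, the fraction used depends only on the residue modulo $p$, which gives \eqref{eq:conway}. By starting the machine with two idle instructions we may assume that $g(g(m_k))$ is always defined.

For $\Gamma\subset\R^d\times\R^d$, a \emph{$\Gamma$-path} is a sequence $(\xi_t)$ with $(\xi_t,\xi_{t+1})\in\Gamma$ for all $t$.

\begin{proposition}\label{prop:path}
Let $K\subset\N_0$ be r.e. There are a rational convex polytope $\Gamma$ and rational $\Gamma$-paths $(\xi_0^k,\xi_1^k,\xi_2^k)$, computable from $k$, with the following properties.
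\begin{itemize}
\item[a)] If $k\notin K$, then $(\xi_0^k,\xi_1^k,\xi_2^k)$ extends to an infinite $\Gamma$-path of rational points.
\item[b)] If $k\in K$, then no infinite $\Gamma$-path starts at $\xi_0^k$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $D=2\max_iu_i$ and write $\xi=(z_1,z_2,y_1,\ldots,y_D)\in\R^{D+2}$. We encode two counters $m,\ell$ by
\[
\iota(m,\ell)=\big(4^{-m},16^{-m},4^{-\ell},4^{-2\ell},\ldots,4^{-D\ell}\big).
\]
For $b\in S$ define boxes and affine maps by
\begin{align*}
Q_0&=[0,4^{-p-1}]\times[0,16^{-p-1}]\times[0,1]^D,\\
f_0(\xi)&=(4^pz_1,16^pz_2,4^{-1}y_1,\ldots,4^{-D}y_D),\\
Q_b&=\{4^{-b}\}\times\{16^{-b}\}\times[0,1]^D,\\
f_b(\xi)&=(4^{-v_b}y_{u_b},16^{-v_b}y_{2u_b},1,\ldots,1).
\end{align*}
Let $\Gamma$ be the convex hull of the graphs of the maps $f_b|_{Q_b}$, $b\in S\cup\{0\}$. Thus $(\xi,\xi')\in\Gamma$ if and only if
\begin{equation}\label{eq:split}
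\xi=\sum_b\theta_b\eta_b,\qquad \xi'=\sum_b\theta_bf_b(\eta_b)
\end{equation}
for some probability vector $\theta$ and points $\eta_b\in Q_b$.

Part a): For $m>p$ we have $\iota(m,\ell)\in Q_0$ and $f_0(\iota(m,\ell))=\iota(m-p,\ell+1)$. For $i\in S$ we have $\iota(i,\ell)\in Q_i$ and $f_i(\iota(i,\ell))=\iota(u_i\ell+v_i,0)$. So whenever $g(m)$ is defined, a $\Gamma$-path of at least one step leads from $\iota(m,0)$ to $\iota(g(m),0)$. Concatenate these paths starting from $\iota(m_k,0)$, and let $\xi_0^k,\xi_1^k,\xi_2^k$ be the first three points.

Part b): Let $(\xi_t)$ be an infinite $\Gamma$-path with $\xi_0=\iota(m,0)$, where $m=p\ell+i$ and $1\le i\le p$. We show that $i\in S$ and $\xi_{\ell+1}=\iota(g(m),0)$. By induction $g$ can then be iterated forever from $m$, which proves b).

For $t=0,\ldots,\ell$ consider the affine functions
\[
\Phi_t(\xi)=16^{m-pt}z_2-2\cdot4^{m-pt}z_1+1.
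\]
We have $\Phi_0(\xi_0)=0$ and $\Phi_{t+1}\circ f_0=\Phi_t$. Let $t<\ell$ and put $R=4^{m-p(t+1)}\ge4$. For $b\in S$ and $\eta\in Q_b$, the inequalities $v_b\ge1$ and $b\le p$ give
\[
\Phi_{t+1}(f_b(\eta))\le\frac{R^2}{16}+1<(R-1)^2\le(4^{m-pt-b}-1)^2=\Phi_t(\eta).
\]
Fix a decomposition \eqref{eq:split} for each step of the path. It follows that $\Phi_{t+1}(\xi_{t+1})\le\Phi_t(\xi_t)$ for $t<\ell$, with equality only if $\theta_0=1$ in this step. In particular, $\Phi_\ell(\xi_\ell)\le0$.

On the other hand, $\Phi_\ell=(4^{i-b}-1)^2$ on $Q_b$ for $b\in S$, and $\Phi_\ell\ge1-2\cdot4^{i-p-1}\ge\frac12$ on $Q_0$. Since the path continues, $\xi_\ell$ is a convex combination of points of the boxes. Therefore $\Phi_\ell(\xi_\ell)=0$. This forces $\theta_0=1$ in all steps $t<\ell$, and it forces $i\in S$ and $\theta_i=1$ in step $\ell$. Hence $\xi_{\ell+1}=f_i(f_0^\ell(\xi_0))=\iota(g(m),0)$.
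\end{proof}

\begin{theorem}\label{thm:hold}
Let $K\subset\N_0$ be r.e. There are an MDP with two actions and deterministic transitions, a function $c:E\to\Q^L$ and a computable sequence of rational initial distributions $\nu_k$ such that
\[
k\notin K\iff\text{some policy $\sigma$ satisfies }\ \EE_{\nu_k}^\sigma[c(X_n)]=0\ \text{ for all }n\in\N_0.
\]
In particular, (P2) is undecidable with $\nu$ as the only input. So is the question whether the discounted problem of Example \ref{ex} b) has value zero.
\end{theorem}

\begin{proof}
Let $(\eta_j,\eta_j')$, $j=1,\ldots,M$, be the vertices of $\Gamma$. Put $E=\{1,\ldots,M\}\times\{0,1,2\}$. In $(j,0)$, action $0$ stays and action $1$ leads to $(j,1)$. Under both actions $(j,1)$ leads to $(j,2)$, and $(j,2)$ leads to $(j,0)$. With $w=1/(3M)$, the constraints on $F\in P(E)$ are
\begin{equation}\label{eq:constraints}
\sum_jF(j,1)=w,\qquad \sum_jF(j,1)\,\eta_j=\sum_jF(j,2)\,\eta_j'.
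\end{equation}
Since $F$ has mass one, they can be written as $\ip{F}{c}=0$ with rational $c$. For $t=0,1$ compute rational probability vectors $\theta^t$ with $\sum_j\theta_j^t(\eta_j,\eta_j')=(\xi_t^k,\xi_{t+1}^k)$, and set
\[
\nu_k(j,2)=w\theta_j^0,\qquad \nu_k(j,1)=w\theta_j^1,\qquad \nu_k(j,0)=w(3-\theta_j^0-\theta_j^1).
\]

Suppose that every $F_n^\sigma$ satisfies \eqref{eq:constraints}. Then $\theta^{n+1}=F_n^\sigma(\cdot,1)/w$ is a probability vector, and $F_n^\sigma(\cdot,2)=w\theta^n$. By the second constraint, $\xi_t=\sum_j\theta_j^t\eta_j$ is an infinite $\Gamma$-path starting at $\xi_0^k$. Hence $k\notin K$.

Conversely, let $k\notin K$. Take the path of Proposition \ref{prop:path} a), and represent its further steps by probability vectors $\theta^2,\theta^3,\ldots$ in the same way. Suppose that $F_n(\cdot,2)=w\theta^n$ and $F_n(\cdot,1)=w\theta^{n+1}$, as is the case for $n=0$. Then $F_n$ satisfies \eqref{eq:constraints}. The three states with index $j$ always carry total mass $3w$, so $F_n(j,0)\ge w$. The policy can therefore move mass $w\theta_j^{n+2}$ from $(j,0)$ to $(j,1)$, which continues the induction.
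\end{proof}

\begin{remark}
In the language of program termination, $\Gamma$ is a single-path linear-constraint loop, see \cite{BGM}. Proposition \ref{prop:path} shows that termination of such a loop \emph{from a given point} is undecidable over $\Q$ and over $\R$. It makes no statement about termination from all points.
\end{remark}

\section{Approximation and Applications}\label{sec:app}

\subsection{Steering with a tolerance}
The horizon can be bounded as soon as an error is allowed. We use the total variation distance $\|F-G\|=\max_{B\subset E}|F(B)-G(B)|$.

\begin{theorem}\label{thm:approx}
Given an MDP, a rational $\nu$ and a rational $\varepsilon>0$, one can compute $N_\varepsilon$ with the following property. For all $N$ and $\sigma$ there are $N'\le N_\varepsilon$ and $\sigma'$ with $\|F_N^\sigma-F_{N'}^{\sigma'}\|\le\varepsilon$. Consequently, every $H$ with Lipschitz constant $C$ satisfies
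\[
\sup_NJ_N(\nu)\le\max_{N\le N_\varepsilon}J_N(\nu)+C\varepsilon.
\]
\end{theorem}

\begin{proof}
An \emph{end component} is a non-empty set of state-action pairs whose transitions do not leave its set of states and make this set strongly connected. The maximal end components have disjoint sets of states and can be computed, see \cite{BK}. Call a step \emph{inner} if its state-action pair belongs to an end component.

On each maximal end component, choosing uniformly among the inner actions defines an irreducible chain. Its period divides $D=|E|!$, and every inner step leads from one cyclic class to the next. Some power of the transition matrix has positive entries from each state to all states of the appropriate class. Hence we can compute $L\ge1$ with the following property. For any fixed path of $L$ inner steps, the chain started in the class of its first state meets the path (in the same state at the same time) with probability at least $1-\varepsilon/3$.

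\emph{A block of inner steps.} Let $q_*$ be the least positive transition probability. Under a deterministic stationary policy, non-inner steps occur only in transient states. Their expected number is thus at most $C_0=|E|q_*^{-|E|}$. The same bound holds for every policy: deterministic stationary policies maximize the discounted number of such steps, and we can let the discount factor increase to one.

Put $r=\lceil3C_0/\varepsilon\rceil$. We may assume that $N>rL$ and, by Proposition \ref{prop:lp}, that $\sigma$ is Markov. Among the last $r$ blocks of $L$ steps there is one which contains a non-inner step with probability at most $\varepsilon/3$. Let it begin at time $t$, so that $L\le N-t\le rL$.

\emph{Reaching $F_t^\sigma$ quickly.} Add the time modulo $D$ to the state, and denote the new states and data by $\hat x,\hat\nu,\hat q$. Consider the polyhedron of all $(y,F)\ge0$ for which $F$ vanishes unless the clock equals $t$ modulo $D$, and
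\[
z(\hat x):=F(\hat x)+\sum_ay(\hat x,a)=\hat\nu(\hat x)+\sum_{\hat x',a}\hat q(\hat x|\hat x',a)\,y(\hat x',a).
\]
It contains the pair formed by the expected occupation numbers before time $t$ and $F_t^\sigma$. Summing over $\hat x$ shows that $F$ always has mass one, so recession directions have $F=0$. Hence there is a point with $F=F_t^\sigma$ and $\sum y\le C_1$, where $C_1\ge1$ is a computable bound for $\sum y$ at the vertices of the $D$ possible polyhedra.

Consider the rule which in $\hat x$ stops with probability $F(\hat x)/z(\hat x)$ and uses $a$ with probability $y(\hat x,a)/z(\hat x)$. Its expected numbers of visits form the least non-negative solution of a linear system which $z$ solves, so they are at most $z$. In particular, states with $z=0$ are never visited. The stopping time $\tau$ therefore satisfies $\EE\tau\le C_1$ and $\tau\equiv t$ modulo $D$. The law of $X_\tau$ is bounded by $F_t^\sigma$, hence equal to it. Choose $t'\equiv t$ modulo $D$ with $3C_1/\varepsilon\le t'\le3C_1/\varepsilon+D$. Then $\PP(\tau>t')\le\varepsilon/3$.

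\emph{Coupling.} Let $Y$ be an auxiliary copy of the MDP which starts at $Y_0=X_\tau$ and uses $\sigma_t,\sigma_{t+1},\ldots$ Then $Y_{N-t}\sim F_N^\sigma$. If $\tau\le t'$ and $X_\tau$ lies in an end component, let $X$ choose uniformly among the inner actions from time $\tau$ on. At time $t'$ it is in the cyclic class of $Y_0$. Let $X_{t'+j}$ and $Y_j$ move independently until they first agree, and let $X$ copy the actions and transitions of $Y$ afterwards. In the remaining cases $X$ uses arbitrary actions after $\tau$.

With $N'=t'+N-t$, the three error bounds give $\PP(X_{N'}\ne Y_{N-t})\le\varepsilon$. By Proposition \ref{prop:lp} a), the law of $X_{N'}$ is $F_{N'}^{\sigma'}$ for some $\sigma'$. Thus $N_\varepsilon=\lceil3C_1/\varepsilon\rceil+D+rL$ has the required property.
\end{proof}

In Example \ref{ex} a), finitely many linear programs therefore determine $\inf_{N,\sigma}W_1(F_N^\sigma,G)$ to any prescribed accuracy, although no algorithm decides whether the value zero is attained.

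\subsection{Linear systems with convex controls}
Consider $y_{t+1}=By_t+u_t$ with controls $u_t$ in a convex polytope $U$. \cite{FOPSW} show that reachability for such systems is as hard as the Positivity problem. They prove decidability when $B$ has spectral radius less than one, some power of $B$ has real spectrum, and $0$ lies in the relative interior of $U$. The last condition cannot be weakened to $0\in U$.

\begin{theorem}\label{thm:lti}
There are a rational matrix $B$ with eigenvalues in $\{0,\frac14,\frac12\}$, a rational convex polytope $U\ni0$ and a rational point $y^*$ such that it is undecidable whether a given rational point $y_0$ can be steered to $y^*$ in finitely many steps.
\end{theorem}

\begin{proof}
Use the construction in the proof of Theorem \ref{thm:steer} for the halting set $K$. Take one coordinate for each ladder state and two further coordinates $b,b'$. On the ladder coordinates $B$ acts as action $0$ acts on distributions, and mass which leaves the ladders is discarded. Further, $B$ maps $(b,b')$ to $(0,b+b'/2)$.

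A control adds numbers $e_i\in[0,1]$ to the coordinates $(i,0)$ and adds $\theta\in[0,1]$ to $b$. It also subtracts from the ladder coordinates a vector $z$ with $\|z\|_\infty\le\theta$ and $\ip{z}{c_l}=0$ for all $l$. These controls form a rational polytope containing $0$. Let $y_0$ equal $k^h$ at $[h,0]$, let $y^*$ equal $1$ at $b$, and let all their other coordinates vanish.

Suppose that $y_{n+1}=y^*$. Since $b'=0$ at the end, we have $\theta=0$ and $z=0$ in all steps but the last. Before the last subtraction, the ladder coordinates are therefore
\[
\sum_{s=0}^ne_i(n-s)2^{-s}\binom sj\qquad\text{and}\qquad k^h4^{-n-1}\binom{n+1}j,
\]
and this vector is orthogonal to every $c_l$. By \eqref{eq:cl}, $\mu_i(s)=4^{n+1}2^{-s}e_i(n-s)$ is an $(n,k)$-solution, so $k\in K$.

Conversely, let $k\in K$ and take a solution from Proposition \ref{prop:moment} b) with large $n$. The corresponding numbers $e_i(t)$ and the displayed coordinates are then at most one. So the last step, with $\theta=1$, can reach $y^*$.
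\end{proof}

\section{Conclusion}
The distributional Bellman equation solves the steering problem for each fixed horizon, and Theorem \ref{thm:approx} tells how long to run it for a given tolerance. For exact steering no such stopping rule exists, and exact feasibility of expectation constraints at all times is undecidable as well. Our MDPs are large, and we have not tried to minimize them. The proofs also use several linear conditions at once. They leave open whether one can decide that $\max_\sigma\EE_\nu^\sigma[f(X_N)]\ge0$ holds for some $N$, for a single given function $f:E\to\Q$.

\end{document}
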